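# How far can a random combinatorial filter be reduced?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many of its states can a typical filter do without? Filter reduction is NP-hard, and it has been analyzed mainly in worst cases and special cases, as clique covering under zipper constraints. We study random filters with $n$ states, a fixed set of $a$ observations, a fixed set of at least two outputs, and mean out-degree above one. Let $r$ be the cycle rank of the reachable transition graph after short dead ends are pruned. With high probability, and up to an error of $\varepsilon n$, every equivalent filter has at least $r/(a-1)$ states. If out-degrees are at most $\Delta<a$, a linear-time algorithm finds one with at most $r/(a-\Delta)$ states. If all in- and out-degrees equal $d$, where $2\le d\le a/2$ and $d-1$ divides $a-1$, a polynomial-time algorithm meets the lower bound. For $d=2$ and any $a\ge4$, the minimum is therefore $(1+o(1))\,n/(a-1)$. In contrast, when out-degrees are at most $a/2$, the compatibility graph can be covered by $o(n)$ cliques, so the linear size is due to the zipper constraints.

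## 1 Introduction

A robot that acts on a stream of sensor readings needs memory, and its designer would like to know how little will do. Combinatorial filters [16] make this question precise. A filter is a finite transition system that reads observations and emits outputs. Some observation sequences never occur, and a smaller filter may treat them as it pleases. This freedom permits large savings, but finding the largest is NP-hard [6].

Zhang and Shell [19] separate two sources of difficulty. One must cover a compatibility graph with cliques, and one must obey *zipper constraints*, through which a merger forces further mergers downstream. They bound the cost of exact solution by parameters of both parts, and suggest studying how regularity in the input shapes the chains of constraints. Two basic questions remain. On an ordinary instance, how large is the minimal filter? And which of the two parts sets its size?

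We address both for random filters. As an example, take ten observations and $n$ randomly wired states, each with two transitions entering and two leaving. Clique covering alone suggests that $o(n)$ states might suffice. Merging only states that share no observation avoids all zippers, but cannot go below $n/5$. The true minimum is $(1+o(1))\,n/9$, and it can be approached in polynomial time by deliberately creating long chains of forced mergers.

### 1.1 Related Work

Closed covers originate with Paull and Unger [7], and Pfleeger [9] proved that minimizing them is NP-hard. Hardness of approximation is known for filters [12] and for the related consistent-automaton problem [10]. Minimal filters may need to split states as well as merge them [17]. Positive results concern restricted reductions [11], special classes [12, 18], and bounded parameters [19].

Random *complete* automata are nearly minimal once unreachable states are removed [2, 3]. Recent work on random Moore machines also assumes complete transitions [4]. There are no missing transitions to exploit in that setting, and our lower bound recovers the first-order behavior as an extreme case. We know of no comparable analysis for random partial filters. The underlying random digraphs were studied by Penrose [8].

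Several of our ingredients are classical. The lower bound is a counting argument in Shannon's manner [13]. It uses the fact that a $k$-state automaton holds about $(a-1)k\log k$ bits (cf. [5]). The ratio $r/(a-1)$ echoes the Nielsen–Schreier formula, and forced mergers resemble Stallings folding [14]. Overlaying sparse rows is familiar from table compression [15], and cutting a tree into small pieces grouped by shape is a standard device.

### 1.2 Contributions

The following hold with high probability, for fixed observation and output sets, up to $\varepsilon n$. Here $r$ is the cycle rank after dead ends are pruned to a constant depth depending on $\varepsilon$. Without dead ends, it is the number of reachable transitions, minus the number of reachable states, plus one.

- **A lower bound.** A random filter of mean out-degree above one needs $r/(a-1)$ states, even when states may be split.
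- **An algorithm.** For *every* transition graph with out-degrees at most $\Delta<a$, and every choice of outputs, random observation labels allow reduction to $r/(a-\Delta)$ states in linear time.
- **An exact constant.** For random $d$-regular filters with $2\le d\le a/2$ and $(d-1)\mid(a-1)$, the lower bound is attained in polynomial time.
- **A separation.** For random filters with out-degrees at most $a/2$, the clique cover number is $o(n)$.

Section 7 gives the precise statements and the resulting approximation ratios.

## 2 Preliminaries

**Definition 1 (filter).** A *filter* is a tuple $\mathscr F=(V,v_0,Y,\tau,C,c)$ with finite state set $V$, initial state $v_0$, observations $Y$, partial transition function $\tau:V\times Y\rightharpoonup V$, and output function $c:V\to C$.

Write $v\cdot x$ for the state reached by tracing a word $x$ from $v$. When it exists, $x$ is an *extension* of $v$. The *depth-$D$ future* of $v$ consists of its extensions of length at most $D$ and the outputs they produce. Let $R$ be the set of states reachable from $v_0$, and put $N=|R|$.

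Throughout, $a=|Y|\ge2$ and $|C|\ge2$ are constants, and $\log$ is to base two.

> **Problem: Filter Minimization (FM)**
> *Input:* A filter $\mathscr F$.
> *Output:* A *simulator* of $\mathscr F$ with fewest states, that is, a filter that traces every extension of $v_0$ and gives the same output on it as $\mathscr F$.

We denote the minimum by $\operatorname{opt}(\mathscr F)$.

**Definition 2 (compatibility, closed covers).** Two states are *compatible* if their outputs agree on all common extensions. Let $\theta(\mathscr F)$ be the least number of cliques of compatible states that cover $R$. A *closed cover* is a family of sets with union $R$ such that $c$ is constant on each member and, for every member $K$ and every $y\in Y$, the set $K\cdot y$ lies within some member.

The last requirement is the zipper constraint, imposed on whole sets as in [17].

**Lemma 3 ([7, 17]).** A closed cover with $k$ members yields a simulator with $k$ states.

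*Proof.* Use the members as states. Start at one containing $v_0$, and on $y$ move from $K$ to a member containing $K\cdot y$. By induction, the current member contains the current state of $\mathscr F$. ∎

**Definition 4 (cycle rank).** Fix $D\ge0$. A state is *long* if it has an extension of length $D$, and *short* otherwise. Take a spanning tree of $R$ directed away from $v_0$. Then $r_D(\mathscr F)$ is the number of non-tree transitions within $R$ that enter long states.

Predecessors of long states are long, so $r_D$ is the cycle rank of the graph on the long reachable states. It does not depend on the tree, since

$$r_D=\mathbf 1[v_0\text{ long}]+\sum_{v\in R}\Big(\#\{y: v\cdot y\text{ is long}\}-\mathbf 1[v\text{ long}]\Big).\tag{1}$$

## 3 Random filters

A filter has three layers. Its *wiring* gives each state $v$ an ordered list of $d_v\le a$ outgoing edges, each with a head. Its *labels* map each state's outgoing edges injectively into $Y$. Its *outputs* are the values $c(v)$.

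**Definition 5 (random models).** Take $V=\{1,\dots,n\}$ and $v_0=1$.

- In the *free model*, out-degrees are drawn independently from a fixed law $\mu$ on $\{0,\dots,a\}$. Heads are independent and uniform in $V$.
- In the *regular model*, each state has $d$ outgoing and $d$ incoming stubs, where $2\le d\le a$. They are joined by a uniformly random bijection. Here $\mu$ is the point mass at $d$.

In both, each state then receives uniform labels and a uniform output, all independently.

When $\mu$ is binomial, each possible transition is simply present independently with some probability $p$.

We always assume that $\mu$ has mean $\lambda>1$. The *$\mu$-tree* is the Galton–Watson tree with offspring law $\mu$ and with random labels and outputs. Let $\zeta_D$ be the probability that it reaches depth $D$, and set

$$\zeta=\lim_{D\to\infty}\zeta_D>0,\qquad \rho=(\lambda-1)\zeta .$$

"W.h.p." means with probability tending to one as $n\to\infty$. For random quantities, $o(n)$ is meant in probability.

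**Lemma 6 (local statistics).** In either model:

1. W.h.p. all in-degrees are at most $\log n$. In the regular model, w.h.p. $N=n$.
2. If $f$ is a fixed function of the future of some fixed depth, with mean $\bar f$ on the $\mu$-tree, then $\sum_{v\in V}f(v)=n\bar f+o(n)$ and $\sum_{v\in R}f(v)=N\bar f+o(n)$.
3. For fixed $D$, $r_D=(\lambda-1)\zeta_DN+o(n)$.

*Proof.* (1) In the free model an in-degree is dominated by $\mathrm{Bin}(an,1/n)$, which exceeds $\log n$ with probability $o(1/n)$. In the regular model, the expected number of $s$-sets with no edge leaving them is $\binom ns/\binom{dn}{ds}\le\binom ns^{-1}$. The sum over $0<s<n$ is $O(1/n)$.

(2) Exploring to fixed depth from two given states reveals $O(1)$ heads, which are all new with probability $1-O(1/n)$. The two futures are thus asymptotically independent $\mu$-trees. Chebyshev's inequality gives the sum over $V$, and hence the claim for the regular model.

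In the free model, explore $R$ one state at a time. By the law of large numbers, uniformly in $j$, the first $j$ states processed have $\lambda j+o(n)$ edges, and these hit $n(1-e^{-\lambda j/n})+o(n)$ states. Taking $j=N$ shows that $N/n$ is within $o(1)$ of a root of $x=1-e^{-\lambda x}$. The roots are $0$ and the survival probability $\xi$ of a Poisson$(\lambda)$ branching process. Near $0$ the claim is trivial.

Otherwise, let $A_j$ be the set of states at which some walk of length $j$ ends. Exploring backwards to fixed depth from two given states gives, asymptotically, Poisson$(\lambda)$ trees independent of each other and of the forward explorations. Let $\xi_j$ be the probability that such a tree reaches depth $j$. Chebyshev's inequality gives
$$|A_j|=\xi_jn+o(n),\qquad \sum_{v\in A_j}f(v)=\xi_jn\bar f+o(n).$$
All but $O(1)$ states of $R$ lie in $A_j$. So the two sets differ in at most $(\xi_j-\xi)n+o(n)$ states, and we let $j\to\infty$.

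(3) Apply (2) to the summand in equation (1). ∎

In the free model, $N$ is linear in $n$ with probability bounded away from zero. Indeed, w.h.p. there is a strong component with $(\xi\zeta+o(1))n$ states [8], and by symmetry it contains $v_0$ with probability $\xi\zeta+o(1)$.

## 4 What a simulator must remember

Each non-tree transition of a random filter carries about $\log n$ bits. A simulator need not copy those transitions, because it may represent one state in many places. We show that it must nonetheless encode nearly all of those that do not lead to dead ends.

### 4.1 Fingerprints

Set
$$h=\lceil\sqrt{\log n}\,\rceil,\quad B=\lceil\log^2n\rceil,\quad W=|Y^{\le h}|,\quad H=(\log n)^{h+1},\quad Q=\lceil WBH\rceil .$$
All of these are $n^{o(1)}$. If in-degrees are at most $\log n$, then at most $H$ states reach any given state within $h$ steps.

**Definition 7 (rich and deep states).** A state is *rich* if it reaches at least $B$ states within $h$ steps. It is *deep* if it reaches at least $B^2$ rich states within $h$ steps. A *fingerprint* of a rich state $s$ is the map $x\mapsto c(s\cdot x)$ on a set $X_s\subseteq Y^{\le h}$ of $B$ extensions that lead to distinct states.

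Run breadth-first search from $v_0$, taking observations in a fixed order. Numbering $R$ in order of discovery gives the *canonical form* of the filter. Let $r^+$ and $r^-$ count the non-tree transitions of this search that enter deep and non-deep states, respectively.

**Property 8.** For every $\varepsilon>0$, w.h.p. $r^+\ge\rho N-\varepsilon n$.

*Proof.* Fix $D$, and let $Z$ count the transitions whose heads are long but not deep. Then $r^+\ge r_D-Z$.

Exploring $2h$ steps from the head of a given edge reveals $n^{o(1)}$ heads. With probability $1-o(1)$, the exploration therefore coincides with a $\mu$-tree. In that tree, the size of generation $j$ divided by $\lambda^j$ converges almost surely, and the limit is almost surely positive on survival [1, Ch. I]. So generation $h$ has at least $\lambda^{h/2}$ members with probability at least $\zeta-o(1)$.

For large $n$, this event makes the root long. Given it, the members of generation $h$ are independently rich with probability at least $\zeta-o(1)$. Since $\lambda^{h/2}/B^2\to\infty$, the root is then deep with probability $1-o(1)$. Hence $\mathbb EZ\le an(\zeta_D-\zeta+o(1))$.

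By Markov's inequality and Lemma 6(3), the claim fails with probability at most $2a(\zeta_D-\zeta)/\varepsilon+o(1)$. This holds for every $D$. ∎

Call a filter with at most $n$ states *legible* if its in-degrees are at most $\log n$, and fingerprints can be chosen so that no function $\psi:Y^{\le h}\to C$ extends those of more than $Q$ rich states. Legibility passes to the reachable part.

**Lemma 9.** A random filter is legible w.h.p.

*Proof.* Fix a wiring with in-degrees at most $\log n$, the labels, and the sets $X_s$. Only the outputs remain random.

A set $s\cdot X_s$ meets at most $BH$ sets of this kind, counting itself. So among any $Q$ rich states we can greedily find $W$ whose sets are pairwise disjoint. A given $\psi$ extends the fingerprints of $W$ such states with probability $|C|^{-WB}$. A union bound over the states and $\psi$ gives failure probability at most
$$n^W|C|^W|C|^{-WB}\le(n\,2^{1-B})^W=o(1).\qquad∎$$

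### 4.2 Recovering the wiring

To learn where a transition leads, we will run the simulator a little further and recognize a nearby fingerprint.

**Lemma 10.** For given $k$ and $r^-$, the number of legible canonical filters with at most $n$ states and $\operatorname{opt}=k$ is at most $n^{(a-1)k+r^-+o(n)}$. The error term is uniform in $k$ and $r^-$.

*Proof.* Let $\mathscr F$ be such a filter, with fingerprints witnessing legibility. Let $\mathscr M$ be a minimal simulator.

*Landmarks.* Sample $\lceil n\ln n/B^2\rceil$ states independently and uniformly. For each deep state, the sample misses all the rich states within $h$ steps of it with probability less than $1/n$. So there is a list of at most that many rich states, the *landmarks*, such that every deep $w$ has a word $x_w\in Y^{\le h}$ leading to a landmark $s(w)$. Number the states that share a landmark by distinct indices $i(w)\le H$. The *name* of $w$ is the position of $s(w)$ in the list, together with $i(w)$. Names are distinct.

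*Recognition.* Let $u_v$ be the word leading to $v$ along the search tree. Consider a transition $v\cdot y=w$ with $w$ deep. Define $\psi(x)$, for $x\in Y^{\le h}$, as the output of $\mathscr M$ on $u_v\,y\,x_w\,x$, with a fixed default value if $\mathscr M$ cannot trace that word. Since $\mathscr M$ simulates $\mathscr F$, the function $\psi$ extends the fingerprint of $s(w)$. It extends those of at most $Q$ landmarks. Let $j(v,y)\le Q$ be the position of $s(w)$ among them.

*Description.* Record:

1. the canonical form of $\mathscr M$;
2. the list of landmark fingerprints, and the name of $v_0$ if it is deep;
3. for each state in search order, its output and outgoing observations, noting for each transition whether it is in the tree and whether its head is deep;
4. for every transition $v\cdot y=w$ with $w$ deep, the triple $(x_w,j(v,y),i(w))$;
5. for every other non-tree transition, the number of its head.

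These data determine $\mathscr F$. Replay the search, keeping $u_v$ for each discovered state. At a transition with a deep head, items 1, 2 and 4 give $\psi$ and then the head's name. If the transition is in the tree, attach this name to the new state. If not, its head is the previously discovered state of that name. Items 3 and 5 settle the remaining transitions.

*Counting.* All $k\le n$ states of $\mathscr M$ are reachable, so at most $(a-1)k+1$ of its transitions lie outside its own search tree. Item 1 thus has at most $2^{O(n)}n^{(a-1)k+1}$ possibilities. Each fingerprint takes $O(Bh)$ bits, so item 2 takes $o(n)$ bits. Item 3 takes $O(n)$ bits. Item 4 has at most $(WQH)^{an}=n^{o(n)}$ possibilities, and item 5 at most $n^{r^-}$. ∎

**Lemma 11 (lower bound).** For every $\varepsilon>0$, w.h.p. $(a-1)\operatorname{opt}(\mathscr F)\ge\rho N-\varepsilon n$.

*Proof.* Fix a canonical filter with $N$ states and $m$ transitions, so that $m-N+1=r^++r^-$. Its non-initial states can be placed in $V$ in at most $n^{N-1}$ ways.

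Given the placement and the observations leaving each state, all heads are correct with probability at most $n^{-m}$ in the free model. In the regular model this probability is at most
$$\frac{d^m}{dn(dn-1)\cdots(dn-m+1)}\le(e/n)^m .$$
In both models, the canonical form therefore occurs with probability at most $e^{an}n^{-r^+-r^-}$.

Multiply by the count in Lemma 10, and sum over the $O(n^3)$ triples $(k,r^+,r^-)$ with $(a-1)k\le r^+-\varepsilon n/2$. The total is at most $n^{-\varepsilon n/2+o(n)}$. Lemma 9 and Property 8 finish the proof. ∎

## 5 Zipping pieces together

In this section the wiring and outputs are arbitrary, and only the labels are random. We stack similar subtrees so that their internal transitions are shared. Only the transitions leaving a subtree will need observations to themselves.

### 5.1 Pieces and layouts

Fix $D$ and discard unreachable states. Group the short states into *classes* with equal futures. There are $O(1)$ classes, and each observation maps a class into a class. We condition on the labels at short states from now on.

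**Definition 12 (piece, shape).** A *piece* is a subtree of the wiring on distinct long states, directed away from its root. An edge leaving one of its states is *inner* if it belongs to the subtree, *terminal* if its head is short, and an *exit* otherwise. The *shape* of the piece records the ordered tree, the kind of every outgoing edge, the output at every node, and the class entered by every terminal edge.

**Definition 13 (layout).** A *$t$-layout* of a shape gives each node $u$ a partition $\Pi_u$ of $[t]=\{1,\dots,t\}$, subject to the following condition. For an edge $e$, let $\Pi_e$ be

- $\Pi_{u'}$, if $e$ is inner with head $u'$;
- the one-block partition, if $e$ is terminal;
- the partition into singletons, if $e$ is an exit.

For $J\in\Pi_u$, a *slot* of $(u,J)$ is a pair $(e,J')$ where $e$ leaves $u$ and $J'\in\Pi_e$ meets $J$. Every $(u,J)$ must have at most $a$ slots. The *cost* of the layout is $\frac1t\sum_u|\Pi_u|$.

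A layout describes how to merge $t$ copies of a shape, with no mention of labels. The next lemma shows that random labels allow any fixed layout to be realized.

**Lemma 14 (batching).** Fix finitely many shapes, each with a layout. Consider at most $n$ pieces of these shapes, chosen without looking at the labels of long states, with each state in $O(1)$ pieces. In linear time one can build a closed cover whose size is w.h.p. at most the total cost of the pieces, plus the number of long states in no piece, plus $O(n^{2/3})$. If the pieces are disjoint, the cover is a partition.

*Proof.* Treat each shape separately. A *marking* assigns, for every $(u,J)$, distinct observations to its slots. For each $i\in[t]$, a marking induces a labeling of the shape: edge $e$ out of $u$ receives the observation on slot $(e,J')$ of $(u,J)$, where $J$ and $J'$ are the blocks containing $i$.

A uniform marking induces a uniform labeling for each $i$, since a restriction of a uniform injection is uniform. Suppose there are $M$ markings and $\Lambda$ labelings. Then over all markings and indices, each labeling is induced exactly $tM/\Lambda$ times.

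A *batch* for a marking is a list of $t$ pieces in which the $i$th bears the labeling induced for $i$. Suppose $P$ pieces have the shape. Each bears a uniform labeling and meets $O(1)$ others. By Chebyshev's inequality, w.h.p. every labeling occurs at least $P/\Lambda-n^{2/3}$ times. Form equally many batches for every marking, as many as possible, using no piece twice. There are at least $\lfloor(P-\Lambda n^{2/3})/(tM)\rfloor$ per marking, so only $O(n^{2/3})$ pieces are left over.

For each batch and each $(u,J)$, put into the cover the set $K(u,J)$ of states at node $u$ in the pieces indexed by $J$. Add the short classes, and add a singleton for each state still uncovered. The size is as claimed, and $c$ is constant on each set.

It remains to check the zipper constraint for $K=K(u,J)$ and an observation $y$. If $y$ marks no slot of $(u,J)$, then $K\cdot y$ is empty. Otherwise it marks one slot $(e,J')$, and $K\cdot y$ consists of the heads of $e$ in the pieces indexed by $J\cap J'$. If $e$ is inner with head $u'$, these lie in $K(u',J')$. If $e$ is terminal, they lie in one class. If $e$ is an exit, there is only one head, and it is covered. ∎

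### 5.2 Two layouts

The first layout applies to every shape. Its blocks are intervals. We describe such a partition by its set of *cuts* $\Gamma\subseteq[t-1]$, where a cut at $i$ separates $i$ from $i+1$. Exits have every cut, and terminal edges have none.

**Construction 15 (interval layout).** Process the nodes from the leaves upward. At node $u$, let $w_i$ be the number of outgoing edges with a cut at $i$. Scan $i=1,\dots,t-1$, adding $w_i$ to a running sum. Whenever the sum exceeds $a-d_u$, put $i$ into $\Gamma_u$ and reset the sum to zero.

**Property 16.** Construction 15 gives a $t$-layout. Suppose the shape has $s$ nodes and $x$ exits. For every integer $0\le\Delta<a$, the cost is at most
$$\frac{x}{a-\Delta}+\#\{u:d_u>\Delta\}+\frac st .$$

*Proof.* A block $[i_0,i_1]$ at $u$ has $d_u+\sum_{i_0\le i<i_1}w_i$ slots, and the scan keeps this at most $a$.

Each cut at $u$ uses up weight at least $a-d_u+1$, so
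$$(a-d_u+1)|\Gamma_u|\le\sum_{e\text{ leaving }u}|\Gamma_e| .$$
Sum over $u$. Each node is the head of at most one inner edge, so the right sides total at most $xt+\sum_u|\Gamma_u|$. Hence
$$\sum_u(a-d_u)|\Gamma_u|\le xt .$$
All terms are nonnegative. The nodes with $d_u\le\Delta$ therefore have at most $xt/(a-\Delta)$ cuts in total, and every other node has fewer than $t$. Finally, $|\Pi_u|=|\Gamma_u|+1$. ∎

The second layout can use every observation along a path.

**Construction 17 (path layout).** Suppose all out-degrees equal $d$, where $2\le d\le a/2$, and put $t=\lfloor(a-1)/(d-1)\rfloor$. Consider a path of $L$ nodes whose last node has two leaf children, with all other edges being exits. Give each path node one block. Give each leaf $\lceil t/2\rceil$ blocks of size at most two.

A path node other than the last has $1+(d-1)t\le a$ slots. The last has $2\lceil t/2\rceil+(d-2)t\le1+(d-1)t$. A block at a leaf has at most $2d\le a$. So this is a $t$-layout, and its cost is at most $L/t+2$.

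## 6 Covers without zippers

Call $\mu$ *light* if two variables with law $\mu$ can be coupled so that their sum never exceeds $a$. This holds if out-degrees are at most $a/2$, and for binomial laws with $p\le1/2$.

**Lemma 18.** If $\mu$ is light, then $\theta(\mathscr F)=o(n)$ in either model.

*Proof.* Draw two coupled degrees, and take that many observations from opposite ends of a random ordering of $Y$. This gives disjoint sets $A$ and $A'$, each distributed as the set of observations leaving a state.

Fix $D$ and couple $2^D$ depth-$D$ futures as follows. Give each word of $Y^{\le D}$ an independent uniform output, common to all copies. Every copy holds the empty word. If a word $x$ of length $j<D$ is held by $2^{D-j}$ copies, split them into halves and draw a fresh pair $(A,A')$. The first half holds $xy$ for $y\in A$, and the second half holds $xy$ for $y\in A'$.

Each copy has the law of the $\mu$-tree to depth $D$. No two copies share a word of length $D$, and they agree on all shorter shared words. States with these futures are therefore pairwise compatible.

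Fix $\varepsilon>0$. For each of the finitely many outcomes of the coupling, of probability $\pi$ say, form $\lfloor(1-\varepsilon)\pi n/2^D\rfloor$ cliques with those futures, using no state twice. A future of probability $q$ is needed at most $(1-\varepsilon)qn$ times, so by Lemma 6(2) the supply suffices w.h.p. Cover the remaining $\varepsilon n+O(1)$ states by singletons, and restrict to $R$. Thus $\theta\le(2^{-D}+\varepsilon)n+O(1)$, where $D$ and $\varepsilon$ are arbitrary. ∎

## 7 Main result: reducing random filters

We can now assemble the algorithm and compare it with the lower bound.

> **Algorithm 1: Reduce$(\mathscr F;D,L)$**
> 1. Discard unreachable states and group the short states into classes.
> 2. Take a spanning tree of the long states. Repeatedly detach, as a piece, a minimal rooted subtree (a node with all its remaining descendants) having at least $L$ states. Any remainder is one more piece.
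> 3. Give each shape its interval layout with $t=L$ (Construction 15).
> 4. Batch the pieces to obtain a closed cover (Lemma 14).
> 5. Return the resulting filter (Lemma 3).

**Theorem 19 (arbitrary wiring).** For fixed $D$ and $L$, Algorithm 1 runs in time $O(n)$ and returns a simulator obtained by merging alone. Fix any wiring and outputs on $n$ states, and choose the labels uniformly at random. W.h.p., for every integer $0\le\Delta<a$, the result has at most
$$\frac{r_D}{a-\Delta}+\#\{v\in R:d_v>\Delta\}+\frac{2n}{L}+O(n^{2/3})$$
states.

*Proof.* The pieces partition the long reachable states. Each has at most $aL$ states, so there are $O(1)$ shapes. At most $n/L$ tree edges are cut, so there are at most $r_D+n/L$ exits in total. Sum Property 16 over the pieces and apply Lemma 14. ∎

Write $\mu_{>\Delta}$ for the probability that an out-degree exceeds $\Delta$.

**Theorem 20 (random filters).** Fix $a\ge2$, $|C|\ge2$ and $\varepsilon>0$. Draw $\mathscr F$ from either model of Definition 5, with $\lambda>1$. Then w.h.p.:

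1. $\operatorname{opt}(\mathscr F)\ge\dfrac{\rho N}{a-1}-\varepsilon n$.
2. For sufficiently large constants $D$ and $L$, and every integer $0\le\Delta<a$, Algorithm 1 returns at most $\Big(\dfrac{\rho}{a-\Delta}+\mu_{>\Delta}\Big)N+\varepsilon n$ states.
3. In the regular model with $d\le a/2$, a polynomial-time algorithm returns a simulator with at most $n/\lfloor\frac{a-1}{d-1}\rfloor+\varepsilon n$ states.
4. If $\mu$ is light, then $\theta(\mathscr F)\le\varepsilon n$.

In particular, in the regular model with $d\le a/2$ and $(d-1)\mid(a-1)$,
$$\frac{\operatorname{opt}(\mathscr F)}{n}\longrightarrow\frac{d-1}{a-1}\quad\text{in probability.}$$

*Proof.* Parts 1 and 4 are Lemmas 11 and 18. Part 2 follows from Theorem 19 and Lemma 6, since $\zeta_D\to\zeta$.

For part 3, take $D=0$ and a large constant $L$. The bipartite graph joining tails to heads is $d$-regular, so it has a perfect matching, which can be found in polynomial time. This partitions the states into directed cycles.

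Call a state *exceptional* if two distinct walks of length at most $L^2$ from it end at the same state. The expected number of exceptional states is $O(1)$. Discard cycles of length at most $L^2$, all of whose states are exceptional. Cut the others into paths of $L$ states, leaving at most $n/L$ states over in total.

Discard any path whose first state is exceptional. Extend each remaining path by two children of its last state. This gives at most $n/L$ pieces of the form in Construction 17, with each state in at most $d+1$ of them. The choices depend only on the wiring, and w.h.p. every state is reachable. Lemmas 14 and 3 give a simulator with at most $n/t+3n/L+o(n)$ states, where $t=\lfloor(a-1)/(d-1)\rfloor$.

The final statement combines parts 1 and 3, since $\rho=d-1$ and w.h.p. $N=n$. ∎

**Corollary 21 (approximation).** Fix $\delta,\varepsilon>0$ and take $D$ and $L$ sufficiently large. W.h.p., either $N<\delta n$ or Algorithm 1 is within the following factor of optimal:

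1. $\frac{a-1}{a-\Delta}+\varepsilon$, if out-degrees are at most $\Delta<a$;
2. $4$, for every $a\ge2$, if $\mu(0)=0$;
3. $1+O(p\log(1/p))$ for small $p$, if each transition is present independently with probability $p$ and $ap\ge\lambda_0>1$. The implied constant depends only on $\lambda_0$.

*Proof.* By Theorem 20, the ratio is at most
$$\frac{a-1}{a-\Delta}+\frac{(a-1)\mu_{>\Delta}}{\rho}$$
plus an arbitrarily small constant. This gives part 1.

If $\mu(0)=0$, then $\zeta=1$ and $\rho=\lambda-1\ge\Delta\mu_{>\Delta}$. With $\Delta=\lfloor a/2\rfloor$, the expression is at most $(a-1)\big(1/\lceil a/2\rceil+1/\lfloor a/2\rfloor\big)<4$.

For part 3, take $\Delta=\lceil6ap+2\log a\rceil$. Chernoff's bound gives $\mu_{>\Delta}\le2^{-\Delta}\le a^{-2}$. The generating functions satisfy $(1-p+ps)^a\le e^{-\lambda_0(1-s)}$ on $[0,1]$. So $\zeta$ is at least the Poisson$(\lambda_0)$ survival probability, and $\rho$ is bounded below. The ratio is then $1+O(p+(\log a)/a)$, and $a>1/p$. ∎

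Since Algorithm 1 only merges, the same factors bound what splitting states can gain on these instances. When $\mu$ is light and $N$ is linear in $n$, parts 1 and 4 of Theorem 20 show that $\operatorname{opt}/\theta$ grows without bound.

## 8 Conclusion and outlook

On large random filters with few observations leaving each state, the two parts of the reduction problem play unequal roles. Compatibility alone would permit almost total compression. The zipper constraints prevent it, and they leave roughly one state for every $a-1$ independent cycles. Long chains of constraints are also useful, since they let many states share the transitions of a spanning tree.

Our bounds leave the exact constant open for general degree laws and for the remaining regular cases. We do not know whether it can always be approached in polynomial time. The constants hidden in the batching step are large, so the algorithm is an asymptotic result and not yet a practical method. Finally, physical environments are not randomly wired. Theorem 19 applies to their transition graphs when the labels are random, but the lower bound does not. It would be useful to know which quantity replaces cycle rank when the wiring has geometric structure.
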